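# The price of not knowing the instrument: Sharp limits on inference from posterior draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data repositories replace the raw measurements on each of $n$ units by $m$ posterior draws computed under a working prior. A later analyst fits a population model to the draws, with neither the raw data nor the observation model. We determine how large $m$ must be for this analyst to do as well as someone who has both.

No fixed $m$ even identifies the parameter. For every regular scientific model and every working prior that dominates it, one explicit function of the pair determines the minimax error, up to logarithmic factors. When the ratio of their densities varies by a finite factor $\kappa$, there is a sharp threshold at $m=c_*(\kappa)\log n$, and we compute $c_*$. Above the threshold the draws are fully efficient, and below it no estimator is root-$n$ consistent. For Gaussian populations the threshold is a power of $n$. Unequal numbers of draws can remove this growth: under a nearly necessary tail condition, a bounded average suffices. Finally, for categorical variables, posterior draws are optimal among fixed-length summaries of the likelihood, up to a bounded number of bits.

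*Keywords:* data repositories; minimax risk; multiphase inference; multiple imputation; posterior samples; uncongeniality

## 1. How many draws are enough?

### 1.1. Defining the problem

Blocker and Meng (2013) describe preprocessing as inference shared between two parties. The preprocessor understands how a scientific variable $X$ produces an observation $Y$. The downstream analyst has a model $P_\theta$ for $X$. In their Section 2.5, they single out the case of an analyst who cannot deal with the observation model at all. In their Section 4.2, they ask what regret is attainable when a fixed amount of information passes between the parties. Their own efficiency theorem does not reach this question, since its analyst knows the law of the preprocessed data up to finitely many parameters.

We answer the question for a standard message, a set of posterior draws. The entire observation model is a nuisance parameter, and the benchmark is maximum likelihood with the raw data and the true observation model. There are four results.

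1. With $m$ draws per unit, the error beyond $n^{-1/2}$ is governed by $\Delta(m)$, up to logarithms (Theorem 1). Here $\Delta(k)$ measures how far the importance weights are from fitting in an interval of the form $[a,ka]$.
2. If the weights vary by a finite factor $\kappa$, we obtain the exact minimax exponent and a sharp efficiency threshold $c_*(\kappa)\log n$ (Theorem 2).
3. If units may receive different numbers of draws, a bounded average suffices when $\Delta(k)=O(k^{-1-\eta})$ for some $\eta>0$. It can suffice only if $\Delta(k)=O(k^{-1})$ (Theorem 3).
4. If $X$ has $d+1$ categories, any fixed-length summary of a unit's likelihood needs $d\log_2\log n-O(1)$ bits. Posterior draws attain this bound (Theorem 4).

### 1.2. Practical motivations

Astronomical catalogs publish posterior samples for each object under an interim prior, and population studies reweight them (Hogg, Myers and Bovy, 2010). Educational surveys release plausible values for a similar purpose (Mislevy, 1991). The required number of samples is under active discussion in gravitational-wave astronomy. Essick and Farr (2022) argue from the Monte Carlo variance that a constant number per event is enough. Heinzel and Vitale (2025) study when the Monte Carlo likelihood can be trusted. These analyses concern particular estimators. A repository also needs to know what its release makes impossible for every estimator.

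Consider a population $N(\theta,\sigma^2)$ and a working prior $N(0,\tau^2)$, with $\sigma\ne\tau$. Our results show that the necessary and sufficient common number of draws is
$$m=n^{|1-\sigma^2/\tau^2|/2+o(1)}.$$
A very diffuse prior, which looks like the cautious choice, therefore costs almost $\sqrt n$ draws per unit. If instead a few randomly chosen units receive many draws, a bounded average suffices when $\sigma^2<2\tau^2$. It does not suffice when $\sigma^2>2\tau^2$.

### 1.3. Related work

In congenial multiple imputation, a finite number of imputations costs only variance (Rubin, 1987). Meng (1994) introduced uncongeniality and proposed importance weights as a correction; see also Xie and Meng (2017). Our analyst differs from theirs in seeing no raw data, and our working prior is fixed in advance.

Simulated maximum likelihood has bias of order $1/m$, so its efficiency generally requires $m\gg\sqrt n$. Corrections remove the leading bias terms (Lee, 1995; Kristensen and Salanié, 2017). Chatterjee and Diaconis (2018) find the sample size needed for a single importance sampling calculation. We know of no earlier lower bound for the present problem that applies to all estimators.

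We borrow several tools. Simulating a score by rejection is due to Hajivassiliou and McFadden (1998), and we use the randomized telescoping of Rhee and Glynn (2015). Polynomial approximation paired with moment matching is a standard route to minimax rates (Wu and Yang, 2019; Polyanskiy and Wu, 2019).

The closest technical work concerns mixtures. Vinayak et al. (2019) bound the Bernstein coefficients of Chebyshev polynomials in order to estimate a binomial mixing distribution. Lee and Kennedy (2026) obtain rates for smooth mixing densities. Ali (2026) uses the same Chebyshev approximation of the reciprocal as we do, for a Poisson mixture functional. Our problem needs two further ingredients. One is the exact exponential order of the variance, uniformly over all distributions of the weights. The other is a way to convert a perturbation of a mixture into a change of $\theta$ within an arbitrary prescribed scientific model.

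## 2. Concepts for separated knowledge

### 2.1. A model for released draws

We write $F(f)=\int f\,dF$, and all sample spaces are standard Borel. Independently for each of $n$ units, $X\sim P_\theta$ and $Y\mid X\sim K(\cdot\mid X)$. The *observation model* $K$ is an arbitrary Markov kernel. Unit-specific calibration data count as part of $Y$.

The preprocessor knows $K$ and fixes a *working prior* $\pi$. For each unit, the preprocessor releases $m$ independent draws from the posterior $Q=Q_Y$ of $X$ under $\pi$. The analyst knows $\pi$ and the family $\{P_\theta\}$, but not $K$.

The parameter ranges over a closed ball $\Theta\subset\mathbb R^d$ with center $\theta^\circ$ and radius $r$. We assume the following throughout.

**Regularity.** The weights have the form $w_\theta=dP_\theta/d\pi=w_{\theta^\circ}e^{\ell_\theta}$, with $\ell_\theta$ twice continuously differentiable in $\theta$. Writing $s_\theta=\nabla\ell_\theta$, there are a function $H\ge1$ and constants $c_0,C_0>0$ such that
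$$|s_\theta|\le H,\qquad \|\nabla s_\theta\|\le H,\qquad P_\theta(e^{c_0H})\le C_0\qquad(\theta\in\Theta).$$
The smallest eigenvalue of $P_{\theta^\circ}(s_{\theta^\circ}s_{\theta^\circ}^\top)$ exceeds a given $\iota>0$.

Regular exponential families satisfy these conditions locally. The radius $r$ is fixed and sufficiently small, and it does not shrink with $n$. Positive constants $c,C$ may change from line to line but never depend on $n,m,\theta$ or $K$.

Let $\mu$ be the law of $Y$ when $X\sim\pi$, and put
$$u_\theta=Q(w_\theta),\qquad Q_\theta=w_\theta Q/u_\theta,\qquad S_\theta=Q_\theta(s_\theta).$$
Under $\theta$, the observation has law $u_\theta\mu$, score $S_\theta$ and information $I(\theta)=E_\theta S_\theta S_\theta^\top$. Also
$$\int Q\,d\mu=\pi,\qquad E_\theta Q_\theta(f)=P_\theta(f). \tag{2.1}$$

Let $\mathcal K$ consist of all observation models with $I(\theta)\succeq\iota\,\mathrm{Id}$ on $\Theta$. The minimax error is
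$$\mathcal R(n,m)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,K\in\mathcal K}E|\hat\theta-\theta|,$$
where $\hat\theta$ is any possibly randomized function of the draws.

**Definition 1.** Let $\hat\theta_{\rm raw}=\theta+n^{-1}\sum_iI(\theta)^{-1}S_\theta(Y_i)$ be the first-order expansion of the raw-data maximum likelihood estimator. An estimator is *efficient* if $\hat\theta-\hat\theta_{\rm raw}=o_P(n^{-1/2})$ uniformly over $\Theta\times\mathcal K$.

As in Blackwell (1953), we can build an observation model from its posteriors. Fix $\theta$. Suppose that finite measures $E_y\ll\pi$ and a nonnegative measure $\nu$ on the labels $y$ satisfy
$$E_y(w_\theta)=1,\qquad \int E_y\,\nu(dy)=\pi. \tag{2.2}$$
Then $K(dy\mid x)=(dE_y/d\pi)(x)\,\nu(dy)$ is an observation model, with working posteriors $Q_y=E_y/E_y(1)$. Under a parameter $\vartheta$, the law of $Y$ is $E_y(w_\vartheta)\,\nu(dy)$. In particular, it is $\nu$ under $\theta$.

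### 2.2. Measuring uncongeniality

**Definition 2.** For $k\ge1$, the *uncongeniality profile* is $\Delta(k)=\max_\theta\Delta_\theta(k)$, where
$$\Delta_\theta(k)=\inf_{a>0}\max\big\{\pi(a-w_\theta)_+,\ \pi(w_\theta-ka)_+\big\}.$$
The *condition number* is $\kappa=\sup_\theta(\operatorname{ess\,sup}w_\theta/\operatorname{ess\,inf}w_\theta)$, with essential bounds taken under $\pi$.

The two terms in braces are continuous and monotone in $a$, in opposite directions. The infimum is therefore attained at some $a\in(0,1]$ where they agree. The maximum over $\theta$ exists because $w_\theta$ is continuous in $L^1(\pi)$.

The value $\Delta_\theta(1)$ is the total variation distance between $P_\theta$ and $\pi$. The profile decreases to zero, and it vanishes exactly when $k\ge\kappa$. Since the $P_\theta$ are not all equal, $\kappa\in(1,\infty]$.

Two functions will appear in the exponents:
$$\lambda(k)=\log\frac{\sqrt k+1}{\sqrt k-1},\qquad h(\alpha)=\sup_{g\ge0}\{\alpha g-\log\cosh g\}.$$
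On $[0,1]$ we have $h(\alpha)=\frac12\{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\}$, while $h(\alpha)=\infty$ for $\alpha>1$. Always $h(\alpha)\ge\alpha^2/2$.

### 2.3. From scores to estimators

Our upper bounds all come from approximating the raw-data score. In this subsection $\theta^*$ is the true parameter, $\theta$ is a trial value and $\delta=|\theta-\theta^*|$. The norm $\|\cdot\|_p$ is taken under $\theta$.

**Lemma 1.** *Fix $q\ge4$ and suppose $r\le c_0/(4q)$. Let $\Lambda=u_{\theta^*}/u_\theta$. For every observation model,*
$$\|\Lambda-1\|_q\le C\delta,\qquad E_{\theta^*}|S_\theta-S_{\theta^*}|^2\le C\delta^2,\qquad \|I(\theta)-I(\theta^*)\|\le C\delta,$$
*and $|E_{\theta^*}S_\theta+I(\theta^*)(\theta-\theta^*)|\le C\delta^2$. The constants do not depend on $r$.*

*Proof.* We have $\Lambda=Q_\theta(e^{\ell_{\theta^*}-\ell_\theta})$. With $V=Q_\theta(H^2e^{\delta H})$, Taylor's theorem gives
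$$|\Lambda-1|\le\delta V,\qquad |\Lambda-1-S_\theta^\top(\theta^*-\theta)|\le\delta^2V.$$
By Jensen's inequality and (2.1), $\|V\|_q\le C$. This proves the first bound, and Cauchy–Schwarz then gives
$$E_{\theta^*}|f|\le C\|f\|_2. \tag{2.3}$$
Thus every moment of $Q_\theta(H^2)$ is bounded under $\theta^*$. The derivative $\nabla S_\theta=Q_\theta(\nabla s_\theta)+\operatorname{Cov}_{Q_\theta}(s_\theta)$ has norm at most $2Q_\theta(H^2)$, which proves the second bound. The third follows from the first two. For the last, use $E_{\theta^*}S_\theta=E_\theta(S_\theta\Lambda)$, the expansion of $\Lambda$, and $E_\theta S_\theta=0$. ∎

**Proposition 1.** *Suppose the releases for different units are i.i.d. Let $\psi_\theta$ be a possibly randomized function of one release such that, for all $\theta,\theta^*\in\Theta$ and $K\in\mathcal K$,*
$$|E_{\theta^*}(\psi_\theta-S_\theta)|\le\beta+\zeta\delta,\qquad E_{\theta^*}|\psi_\theta-S_\theta|^2\le v. \tag{2.4}$$

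*(a) If $\zeta\le\iota/4$, some estimator has mean squared error at most $C\{\beta^2+(1+v)/n\}$.*

*(b) If $\beta=o(n^{-1/2})$, $\zeta=o(1)$ and $v=O(1)$, some estimator satisfies, uniformly,*
$$\sqrt n(\hat\theta-\hat\theta_{\rm raw})=\xi_n+o_P(1),\qquad E|\xi_n|^2\le v/\iota^2.$$

*Proof.* Write $I=I(\theta^*)$. By Lemma 1,
$$|E_{\theta^*}\psi_\theta+I(\theta-\theta^*)|\le\beta+\zeta\delta+C\delta^2. \tag{2.5}$$

(a) For small $r$, (2.5) implies
$$(\theta-\theta^*)^\top E_{\theta^*}\psi_\theta\le-\iota\delta^2/4+\beta^2/\iota.$$
We use the recursion of Robbins and Monro (1951). Let $\theta_{i+1}$ be the projection onto $\Theta$ of $\theta_i+4\psi_{\theta_i}/\{\iota(i+1)\}$, with $\psi$ evaluated on unit $i$. Then $e_i=E|\theta_i-\theta^*|^2$ satisfies
$$e_{i+1}\le\frac{i-1}{i+1}e_i+\frac{C\beta^2}{i+1}+\frac{C(1+v)}{(i+1)^2}.$$
Multiply by $i(i+1)$ and sum over $i\le n$.

(b) Enlarge $\zeta$ so that $\zeta\ge n^{-1/8}$, and put $n_1=\lceil\zeta n\rceil$. Applied to the first $n_1$ units, part (a) gives $\tilde\theta\in\Theta$ with error $O_P(n_1^{-1/2})$.

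Move $\tilde\theta$ a fraction $n^{-1/4}$ of the way toward $\theta^\circ$. The resulting point and its coordinate shifts of length $rn^{-1/4}$ lie in $\Theta$. Average $-\psi$ over the next $n_1$ units at these points, and let $\hat I$ be the matrix of difference quotients. By (2.5),
$$\hat I-I=O_P(\zeta+n^{-1/4}+n^{1/4}n_1^{-1/2})=O_P(\zeta).$$

Set $\hat\theta=\tilde\theta+\hat I^{-1}\bar\psi$, where $\bar\psi$ averages $\psi_{\tilde\theta}$ over the remaining $n_2=n-2n_1$ units. Since $\bar\psi=O_P(n_1^{-1/2})$, replacing $\hat I$ by $I$ costs $o_P(n^{-1/2})$.

By (2.5), the mean of $\bar\psi$ given $\tilde\theta$ is $-I(\tilde\theta-\theta^*)+o_P(n^{-1/2})$. Its centered part is the sum of the centered averages of $S_{\theta^*}$, of $S_{\tilde\theta}-S_{\theta^*}$ and of $\psi_{\tilde\theta}-S_{\tilde\theta}$. The first yields $\hat\theta_{\rm raw}$ up to $o_P(n^{-1/2})$, since $n_2/n\to1$. The second is $o_P(n^{-1/2})$ by Lemma 1. The third has second moment at most $v/n_2$ and yields $\xi_n$. ∎

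## 3. What the draws can and cannot deliver

### 3.1. Hiding a parameter from the draws

The analyst's only knowledge of the observation model is the constraint (2.2), which says that the posteriors average to the prior. Changing $\theta$ breaks this constraint. We repair it with a perturbation that oscillates too quickly for $m$ draws to detect.

**Proposition 2.** *Fix $\eta\in(0,1)$. There is $c>0$ with the following property. Suppose $k'=k(1-\eta)/(1+\eta)>1$ and $\Delta(k)>0$. For every integer $l\ge1$ and every $t\in(0,1]$, there are $(\theta,K),(\theta',K')\in\Theta\times\mathcal K$ with*
$$|\theta-\theta'|=c\,t\,\Delta(k)\,e^{-l\lambda(k')}$$
*such that, for every $m$, the two laws of one unit's draws have chi-squared divergence*
$$\chi^2_m\le t^2\Delta(k)\,e^{-mh(l/m)}. \tag{3.1}$$
*If $\kappa<\infty$, then also*
$$\chi^2_m\le4m\sqrt\kappa\,e^{-2mh(l/m)}. \tag{3.2}$$

*Proof.* Approximating $s_{\theta^\circ}$ by simple functions gives a partition $\mathcal X_1,\dots,\mathcal X_J$ of the space of $X$ whose cell indicator has information strictly above $\iota\,\mathrm{Id}$ at $\theta^\circ$. We may take all cells to have positive probability. By Lemma 1, for small $r$ both properties hold on $\Theta$ with a fixed margin.

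Choose $\theta$ with $\Delta_\theta(k)=\Delta(k)=:\Delta$, and write $w=w_\theta$.

*Step 1: decomposing the prior.* Take $a$ with $\pi(a-w)_+=\pi(w-ka)_+=\Delta$. Let $A=\pi(\cdot\mid w<a)$, so that $\Delta A/a\le\pi$. Define
$$E_0=\frac{A/a+\eta\pi}{A(w)/a+\eta},\qquad E_\infty=\frac{\pi(\cdot\cap\{w>ka\})}{P_\theta(w>ka)}.$$
Both measures integrate $w$ to one. Moreover,
$$E_0(1)\ge\frac1{(1+\eta)a},\qquad E_\infty(1)\le\frac1{ka},\qquad \eta\Delta E_0\le2\pi,\qquad \Delta E_\infty\le\pi.$$

Put $\varepsilon=\gamma\eta\Delta$, where $\gamma>0$ is a small constant. Then $\varepsilon(E_0+E_\infty)\le3\gamma\pi$. Write the restriction of $\pi-\varepsilon(E_0+E_\infty)$ to $\mathcal X_j$ as $p_jE_j$, with $E_j(w)=1$. With $p_0=p_\infty=\varepsilon$, we obtain
$$\pi=\sum_{i\in\{0,\dots,J,\infty\}}p_iE_i.$$
For small $\gamma$, the numbers $p_1,\dots,p_J$ are bounded below and exceed $\varepsilon$.

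*Step 2: segments of posteriors.* For $0\le j\le J$, let $A_j=(1-\eta)E_0+\eta E_j$. Put $a_j=1/A_j(1)$ and $b=1/E_\infty(1)$, so that $b/a_j\ge k'$. Let $\rho_j=e^{-\lambda(b/a_j)}\ge e^{-\lambda(k')}$. For an angle $\varphi$, define
$$Q_{j,\varphi}=\cos^2(\varphi/2)\,a_jA_j+\sin^2(\varphi/2)\,bE_\infty,\qquad E_{j,\varphi}=Q_{j,\varphi}/Q_{j,\varphi}(w).$$
Let $\nu_j$ and $\tau_j$ have the following densities with respect to the uniform law on the circle:
$$\frac{1-\rho_j^2}{|1-\rho_je^{\mathrm i\varphi}|^2}\qquad\text{and}\qquad \operatorname{Re}F_j(e^{\mathrm i\varphi}),\quad\text{where }F_j(z)=\frac{(1-\rho_j^2)z^l}{(1-\rho_jz)^2}.$$
The first is the Poisson kernel, so $\nu_j$ is a probability measure. The signed measure $\tau_j$ has total mass $F_j(0)=0$, and $|\tau_j|\le\nu_j$.

Write $u=Q_{j,\varphi}(w)=\{a_j+b-(b-a_j)\cos\varphi\}/2$. Direct calculation shows that the density of $\nu_j$ equals $\sqrt{a_jb}/u$. Poisson's formula therefore gives
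$$\int\frac{d\tau_j}u=\frac{F_j(\rho_j)}{\sqrt{a_jb}}=\frac{\rho_j^l}{(1-\rho_j^2)\sqrt{a_jb}}.$$
The measure $E_{j,\varphi}$ is a convex combination of $A_j$ and $E_\infty$, with weight $a_j(b/u-1)/(b-a_j)$ on $A_j$. Since $(b-a_j)(1-\rho_j^2)=4\rho_j\sqrt{a_jb}$, we conclude that
$$\int E_{j,\varphi}\,d\tau_j=\tfrac14\rho_j^{\,l-1}(A_j-E_\infty). \tag{3.3}$$

*Step 3: the two observation models.* The labels $y$ are the indices $i\in\{0,\dots,J,\infty\}$ and the pairs $(j,\varphi)$. Each $E_y$ is a convex combination $\sum_ix_i(y)E_i$.

Let $\nu^\circ$ equal $\varepsilon\nu_j/(J+1)$ on segment $j$. The segments have total mass $\varepsilon\le\min_ip_i$. We can therefore give the labels $i$ nonnegative masses such that $\int x_i\,d\nu^\circ=p_i$ for every $i$. Then $\nu^\circ$ satisfies (2.2) and defines a model $K'$.

Choose $\theta'\in\Theta$ at distance $\delta=c_1t\varepsilon e^{-l\lambda(k')}$ from $\theta$, with $c_1$ small. Under $(\theta',K')$, the label has law $\nu'=\Lambda\nu^\circ$, where
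$$\Lambda=1+\sum_ix_i\xi_i,\qquad \xi_i=E_i(w_{\theta'}-w).$$
We have $\sum_ip_i|\xi_i|\le\pi|w_{\theta'}-w|\le C\delta$. In particular, $\Lambda\ge1/2$.

The measure $\nu'$ violates (2.2) by
$$\int E_y\,d\nu'-\pi=\sum_ie_iE_i,\qquad e_i=\int x_i(\Lambda-1)\,d\nu^\circ.$$
Here $\sum_ie_i=0$ and $\sum_i|e_i|\le C\delta$. Put $z_j=-e_j/\eta$ for $1\le j\le J$, and $z_0=-e_0-(1-\eta)\sum_{j\ge1}z_j$. Then $\sum_{j=0}^Jz_j(A_j-E_\infty)=-\sum_ie_iE_i$. Define
$$\nu=\nu'+\sum_{j=0}^J4z_j\rho_j^{\,1-l}\tau_j.$$
For small $c_1$,
$$|4z_j\rho_j^{\,1-l}|\le\frac{t\varepsilon}{2(J+1)},\qquad \nu'\ge\frac{\varepsilon}{2(J+1)}\,\nu_j\ \text{ on segment }j. \tag{3.4}$$
Hence $\nu\ge0$. By (3.3), it satisfies (2.2), and so it defines a model $K$. Under $(\theta,K)$ the label has law $\nu$. The two models attach the same working posterior to each label.

In both models, the label $j\in\{1,\dots,J\}$ has conditional probability $\{1+O(\gamma)\}1_{\mathcal X_j}(x)$. These labels alone contribute the information of the partition, up to $O(\gamma)$, uniformly on $\Theta$. Thus $K,K'\in\mathcal K$ for small $\gamma$.

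*Step 4: the divergence.* If the label is an index $i$, reveal it. If it is $(j,\varphi)$, reveal $j$ and the number of draws that came from the component $bE_\infty$. Given this information, the draws have the same law under both hypotheses. It therefore suffices to bound the divergence of what is revealed.

For $0\le s\le m$, put
$$B_s(\varphi)=\binom ms\sin^{2s}(\varphi/2)\cos^{2(m-s)}(\varphi/2).$$
By (3.4),
$$\chi_m^2\le t^2\Delta\max_j\sum_s\frac{\tau_j(B_s)^2}{\nu_j(B_s)}. \tag{3.5}$$
The number $\tau_j(B_s)$ is the real part of the average of $B_s(\varphi)F_j(e^{\mathrm i\varphi})$. This function is periodic and analytic in the upper half-plane, so we may replace $\varphi$ by $\varphi+\mathrm ig$ for any $g\ge0$. On the shifted line,
$$\sum_s|B_s|=\Big(\big|\sin\tfrac{\varphi+\mathrm ig}2\big|^2+\big|\cos\tfrac{\varphi+\mathrm ig}2\big|^2\Big)^m=\cosh^mg,$$
and $|F_j|$ has average $e^{-lg}(1-\rho_j^2)/(1-\rho_j^2e^{-2g})\le e^{-lg}$. Optimizing over $g$ gives
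$$\sum_s|\tau_j(B_s)|\le e^{-mh(l/m)}.$$
Since $|\tau_j(B_s)|\le\nu_j(B_s)$, (3.5) yields (3.1).

If $\kappa<\infty$, then $b/a_j\le\kappa$, so the density of $\nu_j$ is at least $\kappa^{-1/2}$. The uniform average of $B_s$ is $4^{-m}\binom{2s}s\binom{2m-2s}{m-s}\ge1/(4m)$. Now (3.5) yields (3.2). ∎

We will combine this with Le Cam's two-point bound. If the chi-squared divergences of the $n$ units sum to at most $1/2$, then so do their Kullback–Leibler divergences. The total variation distance is then at most $1/2$, and every estimator has worst-case error at least $|\theta-\theta'|/4$.

Taking $1<k<\kappa$, $\eta$ small and $l=m+1$ makes (3.1) zero.

**Corollary 1.** *For every $m$, there are $(\theta,K),(\theta',K')\in\Theta\times\mathcal K$ with $\theta\ne\theta'$ under which the released draws have exactly the same law.*

This failure is caused by the separation of knowledge. Suppose $K$ were known and the weights bounded. If a single draw had the same law under $\theta$ and $\theta'$, integrating $w_\theta-w_{\theta'}$ would give $\int(u_\theta-u_{\theta'})^2d\mu=0$. One draw would then identify everything that $Y$ does.

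### 3.2. Counting the draws in general

**Theorem 1.** *For all sufficiently large $n$ and all $m\ge1$,*
$$\mathcal R(n,m)\ge c\big\{n^{-1/2}+\Delta(m\log n)\big\}.$$
*If $m\ge2\log n$, then*
$$\mathcal R(n,m)\le C\Big\{n^{-1/2}+\Delta\Big(\frac m{2\log n}\Big)\log n\Big\}.$$
*An efficient estimator exists whenever the second term in the upper bound is $o(n^{-1/2})$. The constants do not depend on $\pi$.*

The estimator applies rejection sampling to clipped weights. Given $\theta$ and $k$, let $b=b_\theta(k)$ be the smallest number with $\pi(w_\theta-b)_+\le\Delta_\theta(k)$. Then $0<b\le k$, the value $b$ is nondecreasing in $k$, and $a=b/k$ satisfies $\pi(a-w_\theta)_+\le\Delta(k)$.

Choose $\varepsilon$ with $\Delta(k)+e^{-m/(2k)}\le\varepsilon\le1/2$, and put
$$L=8c_0^{-1}\log(1/\varepsilon),\qquad f=s_\theta1\{H\le L\},\qquad \bar w=\min(w_\theta,b).$$
Accept each draw independently with probability $\bar w/b$. Let $\psi_\theta$ be the average of $f$ over the accepted draws, or zero if there are none.

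**Lemma 2.** *This $\psi_\theta$ satisfies (2.4) with $\beta=CL\varepsilon$, $\zeta=CL\sqrt\varepsilon$ and $v=C\{\log(1/\varepsilon)\}^{-1/4}$.*

*Proof.* Write $u=u_\theta$, $\bar u=Q(\bar w)$ and $\bar Q=\bar wQ/\bar u$. Given $Y$, the number $N$ of accepted draws is $\operatorname{Bin}(m,\bar u/b)$. Given also $N$, they are i.i.d. from $\bar Q$. The total variation distance from $\bar Q$ to $Q_\theta$ is at most $1-\bar u/u$. Put
$$G=(1-\bar u/b)^m+(1-\bar u/u)\le2.$$

By (2.1), $\int(u-\bar u)\,d\mu\le\Delta(k)$. By convexity,
$$\bar u\,1\{\bar u<a/2\}\le(a-\bar u)_+\le Q(a-w_\theta)_+.$$
Splitting at $\bar u=a/2$ therefore gives
$$E_\theta G\le2\Delta(k)+\int\bar u\,e^{-m\bar u/b}\,d\mu\le3\Delta(k)+e^{-m/(2k)}\le3\varepsilon. \tag{3.6}$$

The conditional bias $B=E(\psi_\theta\mid Y)-S_\theta$ satisfies $|B|\le2LG+Q_\theta(H1\{H>L\})$. The choice of $L$ gives $P_\theta(H^41\{H>L\})\le C\varepsilon^4$. Hence $\|B\|_p\le CL\varepsilon^{1/p}$ for $p=1,2,4$, and
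$$|E_{\theta^*}B|\le\|B\|_1+\|\Lambda-1\|_2\|B\|_2\le CL\varepsilon+CL\sqrt\varepsilon\,\delta.$$

Next let $\omega=E(N^{-1}1\{N\ge1\}\mid Y)\le\min\{1,2b/(m\bar u)\}$. Then $E_\theta\omega\le\varepsilon+2k/m$. Conditioning on $N$ gives
$$\operatorname{tr}\operatorname{Var}(\psi_\theta\mid Y)\le Q_\theta(H^2)\,\omega+L^2G.$$
By (2.3) and Hölder's inequality,
$$E_{\theta^*}|\psi_\theta-S_\theta|^2\le C\{L^2\sqrt\varepsilon+(\varepsilon+k/m)^{1/4}\}.$$
Finally, $k/m\le1/\{2\log(1/\varepsilon)\}$. ∎

*Proof of Theorem 1.* For the upper bound, take $k=m/(2\log n)$ and $\varepsilon=\Delta(k)+1/n$. If $\varepsilon$ is below a small constant, apply Lemma 2 and Proposition 1(a). Otherwise the bound is trivial, because $\Theta$ is bounded. Efficiency follows from Proposition 1(b).

The lower bound $cn^{-1/2}$ holds even when $Y=X$, by Lemma 1 and the two-point bound. For the other term, use Proposition 2 with $\eta=1/3$, $t=1/2$, $k=m\log n$ and $l=\lceil\sqrt{2k}\rceil$. Then $l\lambda(k/2)\le C$, and $n\chi_m^2\le\frac n4e^{-l^2/(2m)}\le\frac14$. ∎

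#### Gaussian populations

In the example of Section 1.2, $\log w_\theta(x)=\frac12(\tau^{-2}-\sigma^{-2})x^2+O(1+|x|)$. Put $g=|1-\sigma^2/\tau^2|$.

If $\sigma<\tau$, the weights are bounded above, and $\pi(a-w_\theta)_+=a^{1/g+o(1)}$ as $a\to0$. If $\sigma>\tau$, they are bounded below, and $\pi(w_\theta-b)_+=b^{-1/g+o(1)}$ as $b\to\infty$. In both cases $\Delta(k)=k^{-1/g+o(1)}$, so Theorem 1 places the threshold at $m=n^{g/2+o(1)}$.

### 3.3. Locating the threshold exactly

Suppose now that $\kappa<\infty$, and write $\lambda=\lambda(\kappa)$. Define
$$\alpha_*=\max\{\alpha\le1:h(\alpha)\le\lambda\alpha\},\qquad c_*(\kappa)=\frac1{2\lambda\alpha_*}.$$

**Theorem 2.** *Suppose $m/\log n\to x\in(0,\infty)$, and let $\alpha(x)=\max\{\alpha\le1:h(\alpha)\le1/(2x)\}$. Then*
$$\mathcal R(n,m)=n^{-\min\{1/2,\ x\lambda\alpha(x)\}+o(1)}.$$
*If $\liminf m/\log n>c_*(\kappa)$, an efficient estimator exists. If $\limsup m/\log n<c_*(\kappa)$, then $\sqrt n\,\mathcal R(n,m)\to\infty$.*

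The threshold depends on the scientific model and the working prior only through $\kappa$. Its formula changes at $\kappa=9$, where $\lambda=h(1)=\log2$. For $\kappa\le9$ it equals $1/(2\lambda)$, and identification is the only obstacle. For larger $\kappa$, sampling variance also matters, and $c_*(\kappa)\sim\kappa/16$ as $\kappa\to\infty$.

| $\kappa$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| $c_*(\kappa)$ | 0.28 | 0.46 | 0.72 | 1.7 | 6.4 |

To attain the threshold, rescale the weights to $W=w_\theta/\operatorname{ess\,inf}w_\theta\in[1,\kappa]$. Let $N=m-1$ and $1\le l\le N$. With $T_l$ the Chebyshev polynomial, put
$$R(z)=\frac{T_l\{(\kappa+1-2z)/(\kappa-1)\}}{\cosh(l\lambda)},\qquad P(z)=\frac{1-R(z)}z.$$
Since $\cosh\lambda=(\kappa+1)/(\kappa-1)$, we have $R(0)=1$, so $P$ is a polynomial.

Let $\hat P$ be the unique symmetric function of $N$ variables that is affine in each variable and satisfies $\hat P(z,\dots,z)=P(z)$. This is the U-statistic that estimates $P$ of a mean. For draws $X_1,\dots,X_m$ with weights $W_j=W(X_j)$, define
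$$\psi_\theta=\frac1m\sum_{j=1}^mW_j\,s_\theta(X_j)\,\hat P(W_{-j}),$$
where $W_{-j}$ omits the $j$th weight.

**Lemma 3.** *This $\psi_\theta$ satisfies (2.4) with*
$$\beta=Ce^{-l\lambda},\qquad \zeta=0,\qquad v=C\big\{m^{-1}+m^3e^{2Nh(l/N)-2l\lambda}\big\}.$$

*Proof.* Condition on $Y$. Let $u$ and $\sigma^2$ be the mean and variance of $W$ under $Q$. Then $E(\psi_\theta\mid Y)=S_\theta\{1-R(u)\}$ and $|R(u)|\le2e^{-l\lambda}$. This gives $\beta$ and $\zeta$.

Since $Q(W^2|s_\theta|^2)\le\kappa^2Q_\theta(H^2)$, Minkowski's inequality gives
$$E(|\psi_\theta-S_\theta|^2\mid Y)\le C\,Q_\theta(H^2)\big\{m^{-1}+E(\hat P-1/u)^2\big\}. \tag{3.7}$$
We bound the last expectation uniformly in $Q$.

*An identity for the variance.* With $e_j$ the elementary symmetric polynomials,
$$\hat P=\sum_j\frac{P^{(j)}(u)}{j!}\binom Nj^{-1}e_j(W_1-u,\dots,W_N-u).$$
The terms are orthogonal, and $\binom Nj^{-1}e_j$ has second moment $\sigma^{2j}/\binom Nj$.

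Let $Z$ be a rotation-invariant complex random variable with $\Pr(|Z|^2>s)=(1+s)^{-N-1}$. A beta integral gives $E|Z|^{2j}=1/\binom Nj$ for $j\le N$. Therefore
$$E(\hat P-1/u)^2=E|P(u+\sigma Z)-1/u|^2. \tag{3.8}$$

*A geometric bound.* Write $(\kappa+1-2u)/(\kappa-1)=\cos\varphi$ with $\sin\varphi\ge0$. From $\sigma^2\le(u-1)(\kappa-u)$ we get $2\sigma/(\kappa-1)\le\sin\varphi$. If $|Z|=\sinh g$, the argument of $T_l$ in $R(u+\sigma Z)$ thus lies in the disc with center $\cos\varphi$ and radius $\sin\varphi\sinh g$.

This disc lies inside the ellipse with semi-axes $\cosh g$ and $\sinh g$. Indeed, by Cauchy–Schwarz, their support functions in direction $\vartheta$ satisfy
$$\cos\varphi\cos\vartheta+\sin\varphi\sinh g\le(\cos^2\vartheta+\sinh^2g)^{1/2}.$$
Inside that ellipse, $|T_l|\le e^{lg}$. By the definition of $h$,
$$e^{2lg}\le e^{2Nh(l/N)}(1+|Z|^2)^N.$$
Since $E(1+|Z|^2)^N=N+1$, we obtain
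$$E|R(u+\sigma Z)|^2\le4m\,e^{2Nh(l/N)-2l\lambda}. \tag{3.9}$$

*From $R$ to $P$.* The zeros of $R$ lie in $[1,\kappa]$, so $|R(z)|\le(1+1/m)^l\le e$ when $|z|=1/m$. Applying the maximum principle inside that circle, we get $|P(z)|\le m\{4+|R(z)|\}$ for all complex $z$. When $|z-u|\le1/2$, we also have
$$|P(z)-1/u|\le2|z-u|+2|R(z)|.$$
Finally, $E|\sigma Z|^2\le\kappa^2/N$ and $\Pr(\sigma|Z|>1/2)\le(1+\kappa^{-2})^{-m}$. Thus (3.8) is at most $C\{m^{-1}+m^2E|R(u+\sigma Z)|^2\}$. Combine this with (3.7), (3.9) and (2.3). ∎

*Proof of Theorem 2.* Because $h(\alpha)/\alpha$ is strictly increasing on $(0,1]$, the function $x\lambda\alpha(x)$ is strictly increasing. It equals $1/2$ at $x=c_*$.

Suppose $\liminf m/\log n>c_*$. Choose $\alpha<\alpha_*$ with $\lambda\alpha\liminf(m/\log n)>1/2$, and take $l=\lfloor\alpha N\rfloor$. Since $h(\alpha)<\lambda\alpha$, Lemma 3 gives $\beta=o(n^{-1/2})$ and $v\to0$. Proposition 1 yields both efficiency and $\mathcal R=O(n^{-1/2})$.

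Suppose $m/\log n\to x\le c_*$, and take $l=\lfloor\alpha(x)N\rfloor$. Then $e^{2Nh(l/N)}\le n^{1+o(1)}$. Proposition 1(a) gives $\mathcal R\le n^{-x\lambda\alpha(x)+o(1)}$.

For the lower bound, fix $\alpha>\alpha(x)$, so that $2xh(\alpha)>1$. Apply Proposition 2 with $1<k<\kappa$, small $\eta$, $t=1$ and $l=\lceil\alpha m\rceil$. By (3.2), $n\chi_m^2\to0$. Hence
$$\mathcal R\ge n^{-x\alpha\lambda(k')+o(1)}.$$
Let $\alpha\downarrow\alpha(x)$, $k\uparrow\kappa$ and $\eta\downarrow0$. Together with $\mathcal R\ge cn^{-1/2}$, this proves the exponent. The last assertion follows because $\mathcal R$ is nonincreasing in $m$. ∎

### 3.4. Spending the draws unevenly

Now let unit $i$ receive $M_i$ draws, where the $M_i$ are chosen independently of the data.

**Theorem 3.** *(a) Suppose $\Delta(k)\le C_1k^{-1-\eta}$ for all $k\ge1$ and some $\eta\in(0,1]$, and let $r\le c_0\eta/16$. For every $v_0>0$, there is a distribution with finite mean, not depending on $n$ or $K$, with the following property. If the $M_i$ are i.i.d. from it, some estimator satisfies, uniformly,*
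$$\sqrt n(\hat\theta-\hat\theta_{\rm raw})=\xi_n+o_P(1),\qquad E|\xi_n|^2\le v_0.$$

*(b) For any sequence of allocations with $E\sum_iM_i\le n\bar m$, the minimax error $\mathcal R_n$ satisfies*
$$\liminf_n\,n\mathcal R_n^2\ge\frac c{\bar m}\,\sup_{k\ge4}k\Delta(k).$$

*Proof.* (a) For each level $j\ge j_0$, use the construction of Lemma 2 with
$$k_j=2^j,\qquad m_j=4j2^j,\qquad \varepsilon_j=(C_1+1)2^{-j(1+\eta)}.$$
Attach the subscript $j$ to its ingredients, and call its score approximation $\psi^{(j)}$.

For each unit, draw a level $J$ with $q_j=\Pr(J\ge j)=2^{-(j-j_0)(1+\eta/4)}$. Release separate blocks of $m_j$ draws for $j_0\le j\le J$. The expected total $\sum_jm_jq_j$ is finite.

Let $Z_j$ be the first accepted draw in block $j$, or $\varnothing$ if there is none, and set $f_j(\varnothing)=0$. Then $f_j(Z_j)$ and $\psi^{(j)}$ have the same mean given $Y$.

We couple consecutive levels as follows. If neither $Z_j$ nor $Z_{j-1}$ is $\varnothing$, set $Z'_{j-1}=Z_j$ with probability $(\bar w_{j-1}/\bar w_j)(Z_j)$. This ratio is at most one because $b_\theta(k)$ is nondecreasing. In all other cases, set $Z'_{j-1}=Z_{j-1}$.

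A draw from $\bar Q_j$ that survives this thinning has law $\bar Q_{j-1}$, and the blocks are independent given $Y$. Hence $Z'_{j-1}$ and $Z_{j-1}$ have the same law given $Y$, and
$$\Pr(Z'_{j-1}\ne Z_j\mid Y)\le G_{j-1}+G_j.$$

The difference $D_j=f_j(Z_j)-f_{j-1}(Z'_{j-1})$ satisfies $|D_j|\le Cj$. It vanishes unless $Z'_{j-1}\ne Z_j$ or $H(Z_j)>L_{j-1}$. The latter event has conditional probability at most $Q_\theta(H>L_{j-1})+G_j$. By (3.6), $\Pr_\theta(D_j\ne0)\le C\varepsilon_j$. Hölder's inequality and Lemma 1, with $q=4/\eta$, now give
$$E_{\theta^*}|D_j|^2\le Cj^2\,2^{-j(1+\eta/2)}.$$

Define
$$\psi_\theta=\psi^{(j_0)}+\sum_{j>j_0}D_j1\{J\ge j\}/q_j.$$
Under $\theta^*$, the $L^2$ norms of the terms in the series sum to at most $C\sum_{j>j_0}j2^{-j\eta/8}$. The conditional means telescope, and $E(\psi^{(j)}\mid Y)\to S_\theta$ in $L^2$ by Lemma 2. Thus (2.4) holds with $\beta=\zeta=0$, and $v\to0$ as $j_0\to\infty$. Fix $j_0$ large and apply Proposition 1(b).

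(b) Fix $k\ge4$ with $\Delta(k)>0$. Use Proposition 2 with $\eta=1/3$ and $l=\lceil\sqrt k\rceil$. The separation is at least $ct\Delta(k)$, and
$$\chi^2_m\le t^2\Delta(k)e^{-k/(2m)}\le t^2\Delta(k)\,m/k.$$
Conditioning on the allocation shows that the Kullback–Leibler divergence for the whole release is at most $t^2\Delta(k)n\bar m/k$. For large $n$ we may take $t^2=k/\{2n\bar m\Delta(k)\}$. The two-point bound gives $n\mathcal R_n^2\ge ck\Delta(k)/\bar m$. ∎

In the Gaussian example, $\Delta(k)=k^{-1/g+o(1)}$. Part (a) applies when $g<1$, and part (b) rules out a bounded average when $g>1$. This is the boundary $\sigma^2=2\tau^2$.

### 3.5. Trying other summaries

One might hope that a different message would avoid the growth in Theorem 2. We examine this when $X\in\{0,\dots,d\}$, the prior $\pi$ has full support, and $P_\theta\{x\}=\theta_x$ for $x\ge1$. The ball $\Theta$ lies in the open simplex.

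A *likelihood summary of size $M$* is a possibly randomized function of $Q_Y$ that takes at most $M$ values. The same rule is applied independently to every unit. It may depend on $n$ and $\Theta$, but not on $K$.

**Theorem 4.** *For every likelihood summary of size $M$ and every $n$, the minimax error is at least $\exp(-CM^{1/d})$. Root-$n$ consistency therefore requires $d\log_2\log n-O(1)$ bits per unit. The category counts of posterior draws permit efficient estimation with $d\log_2\log n+O(1)$ bits.*

*Proof.* Here $\kappa<\infty$, and the counts of $m$ draws take at most $(m+1)^d$ values. The last assertion follows from Theorem 2, whose estimator uses only the counts.

For the lower bound, label each observation by its posterior. Let $K'$ correspond to
$$\mu=(1-\gamma)\sum_x\pi\{x\}\,\delta_{\delta_x}+\gamma\mu_1,$$
where $\gamma$ is small and $\mu_1$ is uniform on a small ball centered at $\pi$ in the simplex.

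Since $w_\theta$ is affine in $\theta$, we have $u_{\theta^\circ+z}=u_{\theta^\circ}(1+z^\top S)$, where $S=S_{\theta^\circ}(Q)$. The map $Q\mapsto S$ is a nonsingular projective map, so the image of the ball contains a cube $\mathcal C$.

Choose $1\le l\le CM^{1/d}$ with $\binom{l+d}d>M$. Each polynomial $p$ of degree at most $l$ defines a signed measure on posteriors,
$$\tau=u_{\theta^\circ}\,p(S)\,1_{\mathcal C}(S)\,dS.$$
By counting dimensions, we can choose $p$ with $\max_{\mathcal C}|p|=1$ so that $\tau$ integrates each of the $M$ message probabilities to zero. In particular, $\tau$ has total mass zero. Also $|\tau|\le C\mu_1$.

Consider
$$\Phi(z)=\int\frac{d\tau}{u_{\theta^\circ+z}}=\int_{\mathcal C}\frac{p(S)}{1+z^\top S}\,dS.$$
Markov's inequality $|\nabla p|\le Cl^2$ on $\mathcal C$ gives $\int_{\mathcal C}p^2\ge cl^{-2d}$. The absolute values of the coefficients of $p$ sum to at most $e^{Cl}$. Hence some moment $\int_{\mathcal C}p\,S^{\mathbf j}\,dS$ with $|\mathbf j|\le l$ has absolute value at least $e^{-Cl}$. So does the corresponding Taylor coefficient of $\Phi$.

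The function $\Phi$ is holomorphic and bounded by a constant on a fixed small polydisc. Apply the two-constants theorem in one variable at a time. It shows that if $|\Phi|\le\epsilon$ on the real cube of half the radius, then $|\Phi|\le C\epsilon^c$ on the polydisc of half the radius. By Cauchy's estimates, there is therefore a $\theta$ with
$$|\theta-\theta^\circ|\le r/2,\qquad |\Phi(\theta-\theta^\circ)|\ge e^{-Cl}.$$

The signed measure $\mathbf e=\int(Q/u_\theta)\,d\tau$ on $\{0,\dots,d\}$ has total mass $\Phi(\theta-\theta^\circ)$. Hence $e^{-Cl}\le\|\mathbf e\|\le C$. It also satisfies $\mathbf e(w_\theta)=0$.

The linear map $z\mapsto\int Q\,(S_\theta^\top z)\,d\mu$ takes values in the $d$-dimensional space of signed measures that annihilate $w_\theta$. Integrating $\nabla w_\theta$ against its value gives $I(\theta)z$. The map is therefore a bounded bijection with bounded inverse. For a small constant $t>0$, choose $\theta'$ so that $\theta'-\theta$ is mapped to $-t\mathbf e$. Then $\theta'\in\Theta$ and $|\theta'-\theta|\ge e^{-Cl}$.

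The measure $\nu=u_{\theta'}\mu+t\tau$ is nonnegative. It satisfies (2.2) with $E_Q=Q/u_\theta$, and so it defines a model $K$. Both $K$ and $K'$ reveal $X$ with probability $1-O(\gamma+t)$, so both belong to $\mathcal K$. By the choice of $\tau$, the summary has the same law under $(\theta,K)$ and $(\theta',K')$. ∎

## 4. Looking back and ahead

### 4.1. What separation of knowledge changes

When the analyst knows the law of the preprocessed data, the cost of preprocessing is a fraction of missing information, which is a constant factor in the variance. Without that knowledge, the same release can lose the root-$n$ rate, or identification altogether. The profile $\Delta$ measures this risk using only the working prior and the scientific model. An analyst can therefore compute it before using a repository.

For the designer of a repository, the results mean that a common number of draws must grow with the catalog, possibly as a power of its size. A heavy-tailed random number of draws avoids that growth for every scientific model covered by Theorem 3(a).

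### 4.2. What remains open?

Our results are local to a fixed parameter ball, and the lower bounds are worst cases over observation models. They use posteriors with two components whose proportions are hard to learn. An analyst who can exclude such posteriors may need fewer draws. So may one who receives calibration simulations or posterior density values.

Theorem 1 leaves a logarithmic gap when $\kappa=\infty$. Theorem 2 does not decide efficiency at the threshold itself, and Theorem 3 does not decide the borderline where $\Delta(k)$ is of order $1/k$ up to subpolynomial factors. We have also assumed independent units, exact posterior draws and no selection effects. Dependence among the scientific variables, which the framework of Blocker and Meng permits, seems the most important next case.
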